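# When Direct Secant Updates Need Restarts: A Proof of the Dennis–Marwil Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dennis–Marwil method factors one Jacobian of a sparse nonlinear system as $LU$, keeps $L$, and applies the sparse Broyden update to $U$. It has two safeguards: periodic restarts, and a test with parameter $\beta$ that skips rows poorly represented in the step. Its authors conjectured that convergence requires both. We prove this and determine exactly when each is needed. We assume a nonsingular root, a Lipschitz Jacobian, a fixed pivot order, and a sparsity pattern that includes its fill. For $1<\beta<\infty$, the method without restarts is locally convergent for every system with a given pattern if and only if no row has entries on both sides of the diagonal. If there is such a row and $\beta\ge2$, the longest safe restart period at distance $\varepsilon$ from the root has worst-case order $(\beta\varepsilon)^{-2}$. For the full pattern of order four there is a $C^\infty$ system on which the method without restarts fails from most points of a sequence of balls shrinking to the root. Without the row test, failure can occur at the second step unless the pattern is upper triangular. Finally, a different row test gives local $n$-step $q$-superlinear convergence for every pattern, with no restart and no change in $L$.

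## 1. Introduction.

Let $F:\Omega\subset\mathbf R^n\to\mathbf R^n$ have a zero $x_*$ and a sparse Jacobian $J(x)$. Secant methods approach $x_*$ by the iteration
$$x_{k+1}=x_k-B_k^{-1}F(x_k).$$
The update of Schubert [15] and Broyden [2] gives $B_k$ the sparsity of $J$ and is locally $q$-superlinearly convergent [14], but every $B_k$ must be factored afresh. Dennis and Marwil [6] avoid this expense. They compute $J(x_0)=L_0U_0$ once, take $B_k=L_0U_k$, and apply the sparse update to $U_k$. The linear algebra of a step then costs about as much as a pair of triangular solves.

Their convergence theorem needs two safeguards. The Jacobian is recomputed and refactored every $m$ steps, and a row of $U_k$ is updated only if it sees at least a fraction $1/\beta$ of the step. Their experiments succeeded with neither. In [6, Section 5] they nevertheless conjectured that both are necessary.

Later work changed the method. Johnson and Austria [8] update $L^{-1}$ together with $U$ and obtain superlinear convergence without restarts, but $L^{-1}$ is usually much fuller than $L$. Chadee [4] and Bai and Wang [1] give further updates of sparse factorizations with superlinear convergence results. Martínez [11], [12] proves linear convergence without restarts for families of methods that modify the factors in other ways; see also the survey [13]. We know of no earlier proof or disproof of the conjecture.

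We prove the conjecture as it concerns local convergence. The hypotheses are those of Section 2: a Lipschitz Jacobian, an $LU$ factorization of $J(x_*)$ with nonzero pivots, and a pattern that includes its fill. Call a row *two-sided* if the pattern has entries in it both to the left and to the right of the diagonal.

* For $1<\beta<\infty$, restarts are necessary exactly for the patterns with a two-sided row. Tridiagonal systems of order three are an example. The row test is necessary exactly for the patterns that are not upper triangular (Corollary 4.5).
* From distance $\varepsilon$, the method contracts the error for at least $c(\beta\varepsilon)^{-2}$ steps (Theorem 3.1). With a two-sided row and $\beta\ge2$, it can fail within $C(\beta\varepsilon)^{-2}$ steps (Theorem 4.3).
* For full patterns with $n\ge4$, and for many band patterns, there are smooth systems on which it fails from most points of a sequence of balls shrinking to $x_*$ (Theorem 4.4).
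* With a different row test, the method needs no restarts and is locally $n$-step $q$-superlinearly convergent, although $L_0$ is never corrected (Theorem 3.3).

The error in $L_0$ acts as noise in the secant equations for $U$, and a two-sided row can accumulate this noise. A similar drift is known for adaptive filters [16], whose inputs are external signals. Here the method generates its own steps, and the difficulty is to make it generate harmful ones on a fixed smooth function. Prescribing iterates and then fitting a function is a familiar device, used for example in [5]. Our new row test is a relative dead zone, an idea from adaptive control [9]. The convergence proofs use bounded deterioration as in [3] and [7].

Section 2 states the algorithm. Section 3 contains the convergence results and Section 4 the counterexamples. The two longest proofs are in Appendix 1.

## 2. The Doolittle Updating Method.

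Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

A *pattern* is a set $P\subset\{1,\dots,n\}^2$ that contains the diagonal and includes its fill: if $(i,j),(j,l)\in P$ and $j<\min(i,l)$, then $(i,l)\in P$. Let $Z$ be the space of matrices that vanish outside $P$. The triangular factors of a matrix in $Z$ lie in $Z$. Let $S_r$ be the orthogonal projection onto the coordinates $c\ge r$ with $(r,c)\in P$.

We use the following hypothesis.

**(H)** $\Omega$ is open and convex, $x_*\in\Omega$, and $F(x_*)=0$. The map $F$ is continuously differentiable, with $J(x)\in Z$ and $\|J(x)-J(x')\|_F\le\gamma\|x-x'\|$ on $\Omega$. The leading principal submatrices of $J(x_*)$ are nonsingular.

Thus any row interchanges are made in advance. In all our counterexamples $J(x_0)$ is close to $I$, so partial pivoting would make none.

For $1<\beta\le\infty$ put
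$$X(s)=\{r:\ S_rs\ne0,\ \|s\|\le\beta\|S_rs\|\},\qquad
\Delta(s,g)=\sum_{r\in X(s)}g_r\,\frac{e_r(S_rs)^T}{\|S_rs\|^2}. \tag{2.1}$$
The value $\beta=\infty$ means that the row test is omitted.

**Algorithm** ([6], without restarts).

(1) Factor $J(x_0)=L_0U_0$, with $L_0$ unit lower triangular, and set $k=0$.

(2) Put $g_k=L_0^{-1}F(x_k)$. Stop if $g_k=0$.

(3) Solve $U_ks_k=-g_k$ and set $x_{k+1}=x_k+s_k$.

(4) Set $U_{k+1}=U_k+\Delta(s_k,g_{k+1})$, increase $k$, and go to (2).

Write $v_k=g_{k+1}-g_k$. Then $g_{k+1}=v_k-U_ks_k$, so step (4) is the update of [6]. A *restart with period $m$* returns to step (1) after $m$ steps. The method is *locally convergent* for $F$ if, from every $x_0$ close enough to $x_*$, all steps are defined and the iterates converge to $x_*$ or stop there. The $r$th component of $g_k$ is written $g_{k,r}$, and similarly for other vectors.

**Lemma 2.1.** *Let $T\in Z$ be upper triangular and put $f=v_k-Ts_k$. Let $d^T$ and $d_+^T$ be row $r$ of $U_k-T$ and of $U_{k+1}-T$, and let $\sigma=S_rs_k$. Then $g_{k+1,r}=f_r-d^T\sigma$. If row $r$ is updated, then*
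$$\|d_+\|^2=\|d\|^2+\frac{f_r^2-(d^T\sigma)^2}{\|\sigma\|^2}. \tag{2.2}$$

*Proof.* The first identity follows from $g_{k+1}=v_k-U_ks_k$ and $d^Ts_k=d^T\sigma$. It shows that $d_+$ is the projection of $d$ onto $\sigma^\perp$ plus $f_r\sigma/\|\sigma\|^2$. ∎

Under (H) there are $\varepsilon_0>0$ and $\Lambda\ge1$ such that, for $\|x-x_*\|\le\varepsilon_0$, the point $x$ lies in $\Omega$ and the factors of $J(x)$ exist and have inverses of norm at most $\Lambda$. Put
$$\varepsilon=\|x_0-x_*\|\le\varepsilon_0,\qquad \mu=2\Lambda\gamma\varepsilon .$$
Since $L_0^{-1}J(x_0)=U_0$, any two points $x,x'$ within $\varepsilon$ of $x_*$ satisfy
$$\|L_0^{-1}(F(x')-F(x))-U_0(x'-x)\|\le\mu\|x'-x\|. \tag{2.3}$$

**Lemma 2.2.** *If $\|x_k-x_*\|\le\varepsilon$ and $\|U_k-U_0\|\le d\le1/(2\Lambda)$, then $U_k$ is nonsingular and*
$$\|x_{k+1}-x_*\|\le2\Lambda(d+\mu)\|x_k-x_*\|.$$

*Proof.* The Banach lemma gives $\|U_k^{-1}\|\le2\Lambda$. Apply (2.3) to the bracket in
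$$U_k(x_{k+1}-x_*)=(U_k-U_0)(x_k-x_*)+[U_0(x_k-x_*)-g_k].\qquad∎$$

## 3. Convergence.

We first show that a restart can be postponed for a long time.

**Theorem 3.1.** *Assume (H), $1<\beta<\infty$, and $\varepsilon\le\varepsilon_0$. Put $q_k=8\Lambda^2\gamma\beta\varepsilon\sqrt{k+1}$. As long as $q_k\le\frac12$, step $k$ is defined and*
$$\|x_{k+1}-x_*\|\le q_k\|x_k-x_*\|.$$

*Proof.* We show by induction that $\|x_k-x_*\|\le\varepsilon$ and $\|U_k-U_0\|_F\le\beta\mu\sqrt k$. Given these bounds, Lemma 2.2 applies and yields the ratio $2\Lambda\mu(\beta\sqrt k+1)\le q_k$. Now take $T=U_0$ in Lemma 2.1. By (2.3), $\|f\|\le\mu\|s_k\|$, and every updated row has $\|\sigma\|\ge\|s_k\|/\beta$. Summing (2.2) over the updated rows gives
$$\|U_{k+1}-U_0\|_F^2\le\|U_k-U_0\|_F^2+\beta^2\mu^2.\qquad∎$$

In particular, the restart period may grow as the root is approached. Any period $o(\varepsilon^{-2})$, for example $\lceil1/\|F(x_0)\|\rceil$, gives local $q$-superlinear convergence.

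For some patterns no restart is needed.

**Theorem 3.2.** *Assume (H). Suppose either that $1<\beta<\infty$ and $P$ has no two-sided row, or that $\beta=\infty$ and $P$ is upper triangular. Then the method without restarts is locally $q$-linearly convergent.*

*Proof.* Suppose the error has been at least halved in each of the steps $0,\dots,k$. We bound each row of $U_{k+1}-U_0$.

If row $r$ of $P$ has no entry to the left of the diagonal, then row $r$ of $L_0^{-1}$ is $e_r^T$. Use Lemma 2.1 with row $r$ of $T$ equal to row $r$ of $J(x_*)$. At step $t$ we have $|f_r|\le\gamma2^{-t}\varepsilon\|\sigma\|$, so $\|d_+\|\le\|d\|+\gamma2^{-t}\varepsilon$. Initially $\|d\|\le\gamma\varepsilon$. Hence the row stays within $4\gamma\varepsilon$ of its initial value.

Any other row of $U$ consists of its diagonal entry alone, and in this case $\beta<\infty$. An update at step $t$ replaces that entry by $v_{t,r}/s_{t,r}$. By (2.3) and the row test, this is within $\beta\mu$ of the initial value.

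Thus $\|U_{k+1}-U_0\|_F\le C\varepsilon$ with $C$ independent of $k$. For small $\varepsilon$, Lemma 2.2 completes the induction. ∎

It might seem that a fixed error in $L_0$ must limit the method to linear convergence. However, if $J(x_*)=L_*U_*$, then the matrix
$$I-(L_0U_*)^{-1}J(x_*)=U_*^{-1}(I-L_0^{-1}L_*)U_*$$
is nilpotent. Moreover, the noise that $L_0$ introduces into row $r$ is controlled by the preceding components of $v_k$, and these are known. This suggests fixing $\theta>0$ and replacing $X(s_k)$ in (2.1) by
$$X_k=\bigl\{r:\ |g_{k+1,r}|>\theta\,\|(v_{k,1},\dots,v_{k,r-1})\|\bigr\}. \tag{3.1}$$
For $r=1$ the right side of the inequality is zero. Running sums evaluate all these tests in $O(n)$ operations.

**Theorem 3.3.** *Assume (H), with any pattern, and let $\theta>0$. There are $\varepsilon_1,C>0$, depending on $F$, $n$ and $\theta$, such that for $\varepsilon\le\varepsilon_1$ the method with the test (3.1) and no restarts is well defined, at least halves the error at every step, and satisfies*
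$$\sum_{k\ge0}\left(\frac{\|x_{k+n}-x_*\|}{\|x_k-x_*\|}\right)^2\le C^2\varepsilon^2 . \tag{3.2}$$
*Terms after termination are read as zero. In particular, the convergence is $n$-step $q$-superlinear, and*
$$\|x_{tn}-x_*\|\le\bigl(C\varepsilon/\sqrt t\,\bigr)^t\,\varepsilon\qquad(t\ge1).$$

The proof is in Appendix 1.

## 4. Failure of Convergence.

Throughout this section $x_*=0$, $J(0)=I$, and $\Omega=\{\|x\|<2\}$. We produce either of two *outcomes*, as we please:

* *breakdown* at index $K$: the matrix $U_K$ is singular and $F(x_K)\ne0$;
* *escape* at index $K$: the iterate $x_{K+1}$ is the unit vector $e_i$, for a fixed $i$.

In all our examples $F(e_i)=e_i$. Subtracting from $F_i$ a smooth function of $x_i$ supported near $1$ makes $e_i$ a second zero, and an escaping run then stops at the wrong root. Small terms supported far from the iterates can likewise be added so that $J$ uses every entry of $P$.

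The row test is the simpler of the two safeguards.

**Proposition 4.1.** *Let $(i,j)\in P$ with $j<i$, let $\beta=\infty$, and let $F(x)=x+\frac12x_j^2e_i$. Each outcome occurs at index $1$ from starting points arbitrarily near $0$. Hence no restart period $m\ge2$ gives local convergence.*

*Proof.* Take $x_0=\varepsilon e_j+ye_i$ with $y\ne\varepsilon^2/2$. Then $L_0=I+\varepsilon e_ie_j^T$, $U_0=I$, and $x_1=g_1=\frac12\varepsilon^2e_i$. The update changes only the $i$th pivot, which becomes $(\varepsilon^2-y)/(\frac12\varepsilon^2-y)$. If $y=\varepsilon^2$, this is zero. If $y=\varepsilon^2-\varepsilon^4/4$, then $x_2=e_i$. ∎

Now suppose that $P$ has a two-sided row, and fix
$$j<i<l,\qquad (i,j),\ (i,l)\in P .$$
Let $R=\{j,i,l\}$ and $V=\operatorname{span}(e_j,e_i,e_l)$. Write vectors in $V$ as $(p,y,q)$. Call a matrix *local* if it lies in $Z$ and agrees with $I$ outside the block $R\times R$. Put $L_\nu=I-\nu e_ie_j^T$. The *run from* $(\bar x,L_\nu,\bar U)$ is the sequence produced by steps (2)–(4) with these values of $x_0,L_0,U_0$.

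**A model cycle.** Let $\kappa>0$ and $0<\nu\le1$ satisfy
$$1+\kappa^2<\beta^2,\qquad a:=\kappa\nu\le\tfrac1{10}, \tag{4.1}$$
and put $\tau=a/6$. Take $F(x)=x$ and $L_0=L_\nu$, so that $g=(p,\,y+\nu p,\,q)$. Let $U$ agree with $I$ except for its entries $u=U_{ii}$ and $b=U_{il}$. Suppose that $u=1$ and $0\le b\le5/2$, and set
$$w=a-b\tau\in[7a/12,\,a],\qquad w'=w/(1+\tau^2).$$
For every $h>0$, the run from $z_0$ visits
$$z_0=h(\kappa,\,1-w,\,\tau),\qquad z_1=-wh\,e_i,\qquad z_2=\frac{w'}{1+w'}\,z_1,\qquad z_3=0. \tag{4.2}$$
Indeed, the first step is $-h(\kappa,1,\tau)$, and it changes $(u,b)$ to $(1+w',\,b+\tau w')$. The second step is parallel to $e_i$; it restores $u=1$ and leaves $b$ alone. The third step reaches zero. Row $i$ passes the row test strictly in all three steps, by (4.1). The other rows have zero residuals and do not change.

The cycle therefore increases $b$ by $\tau w'\in[a^2/11,\,a^2/6]$. Iterating this increment from $b^{(0)}=0$ gives values $b^{(0)},\dots,b^{(N)}$ with
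$$b^{(N-1)}\le5/2<b^{(N)}<3,\qquad N\le28/a^2.$$

**A final step.** Let $u=1$, $b=b^{(N)}$, and $0<h<1/15$. For $1\le t\le b$, the method takes the step
$$h(0,\,b+t,\,1)\ \longmapsto\ bh\,e_i \tag{4.3}$$
and replaces $u$ by $1-bt/(1+t^2)$. This value is less than $-1/4$ at $t=1$ and positive at $t=b$. One choice of $t$ makes it zero, which gives breakdown. Another makes it $-bh/(1-bh)$, and then the next iterate is $e_i$.

The model cycles cannot follow one another, because each ends at the root. The next lemma joins them by an arbitrarily small perturbation of $F$. Its proof is in Appendix 1.

**Lemma 4.2.** *Let $1<\beta\le\infty$ and assume (4.1). Choose an outcome, an integer $D\ge2$, and $\delta\in(0,1)$. There are a set $E=\{t:\delta'<|t|<\delta\}$ with $\delta'>0$, a point $\bar x\in V$, a local upper triangular matrix $\bar U$, and a map $\Psi(x)=\sum_{r\in R}\psi_r(x_r)e_r$ with the following properties.*

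(a) *Each $\psi_r$ is $C^\infty$ and supported in $E$, and its derivatives of orders $0,\dots,D$ are bounded by $\delta$.*

(b) *$\|\bar x\|\le\delta$ and $\|\bar U-I\|_F\le\delta$.*

(c) *For $F(x)=x+\Psi(x)$, the run from $(\bar x,L_\nu,\bar U)$ has the chosen outcome at an index $K\le85/(\kappa\nu)^2$. The points $x_0,\dots,x_K$ lie in $V$, and their nonzero coordinates lie in $E$.*

It remains to enter such a run from an exact factorization of the Jacobian, and to do so arbitrarily near the root of a single function. Fix a $C^\infty$ function $\chi$ that is supported in $(-\frac1{10},\frac1{10})$ and equals $1$ near $0$.

**Theorem 4.3.** *Let $P$ have a two-sided row, and choose an outcome.*

(a) *For each $1<\beta\le\infty$ there is a $C^\infty$ map $F$ satisfying (H), with $F(x)-x$ vanishing to infinite order at $0$, for which the method without restarts has this outcome from a sequence of starting points tending to $0$.*

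(b) *For each $2\le\beta<\infty$ there is a map $F$ satisfying (H), with $\gamma$ bounded by an absolute constant, for which this outcome occurs within $1100/(\beta\|x_0\|)^2$ steps from a sequence of starting points $x_0\to0$.*

*Proof.* We construct $F(x)-x$ as a sum of stages $t=2,3,\dots$. Stage $t$ has a small scale $\varepsilon=\varepsilon_t\le2^{-t}$. Apply Lemma 4.2 with $D=t$ and $\delta=e^{-1/\varepsilon}$. For (a), take any fixed $\kappa$ with $1+\kappa^2<\beta^2$, and $\nu=\delta$. For (b), take $\kappa=\beta/2$ and $\nu=\varepsilon$. Condition (4.1) holds once $\varepsilon$ is small. Put
$$x^0=\varepsilon(1,1,1)\in V,\qquad U'=\bar U-\Delta\bigl(\bar x-x^0,\ L_\nu^{-1}(\bar x+\Psi(\bar x))\bigr).$$
The matrix $U'$ is local and upper triangular. Each of the three coordinates of $\bar x-x^0$ has modulus at least $\varepsilon/2$, so $U'=I+O(\delta/\varepsilon)$. For $r\in R$ define
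$$\Theta_r(x)=\bigl[(L_\nu U'(x-\bar x))_r-x_r\bigr]\prod_{c\in R,\ (r,c)\in P}\chi(x_c/\varepsilon-1),$$
and let $\Theta_r=0$ for $r\notin R$. The contribution of the stage is $\Psi+\Theta$. Its Jacobian lies in $Z$, and its $r$th component vanishes unless $\delta'<|x_r|<2\varepsilon$. Choose $\varepsilon_{t+1}<\delta'/2$. Then no stage affects the run belonging to another.

The derivatives of $\Theta$ of order $d$ are bounded by $C_d(\nu\varepsilon+\delta)\varepsilon^{-d}$. In case (a) the stages can therefore be summed in every $C^d$ norm. Each vanishes near $0$, so the sum vanishes there to infinite order. In case (b) the sum converges in $C^1$. The second derivatives of the stages are bounded by an absolute constant and, in each component, have disjoint supports. Hence $J$ is Lipschitz with an absolute constant.

Near $x^0$ we have $F(x)=L_\nu U'(x-\bar x)$. Started at $x^0$, the method thus computes $L_0=L_\nu$ and $U_0=U'$, steps to $\bar x$, and updates $U'$ to $\bar U$. The run of Lemma 4.2 follows. In case (b), the number of steps is at most
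$$\frac{340}{(\beta\varepsilon)^2}+2\le\frac{1100}{(\beta\|x^0\|)^2}.\qquad∎$$

Theorems 3.1 and 4.3(b) show that, for these patterns and $\beta\ge2$, the longest safe restart period has worst-case order $(\beta\varepsilon)^{-2}$.

One more variable allows us to send most starting points into the same failing run.

**Theorem 4.4.** *Suppose in addition that there is an index $m>l$ with $(j,m),(i,m),(l,m)\in P$. Let $1<\beta\le\infty$ and choose an outcome. There are radii $\rho_t\to0$ and a $C^\infty$ map $F$ satisfying (H), with $F(x)-x$ vanishing to infinite order at $0$, such that the method without restarts has this outcome from a fraction $1-O(1/t)$, by volume, of the ball $\|x_0\|<\rho_t$.*

The hypothesis holds for $n\ge4$ if $P$ is full, or is a band with at least one subdiagonal and three superdiagonals.

*Proof.* Again we use stages $t=2,3,\dots$. Given $\rho=\rho_t\le1/t$, make the following choices in order.

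1. Choose a $C^\infty$ function $\chi_1$ that equals $1$ for $\rho/t\le|\xi|\le\rho$ and is supported in $\rho/(2t)<|\xi|<2\rho$.
2. Choose $0<\lambda\le\min(\rho/(4t),1/12)$ so that $\lambda\chi_1$ has $C^t$ norm at most $2^{-t}$.
3. Choose a $C^\infty$ function $\chi_2$ that equals $1$ for $\lambda^3\le|\xi|\le\rho$ and is supported in $\lambda^3/2<|\xi|<2\rho$.
4. Apply Lemma 4.2 with a fixed $\kappa$ satisfying $1+\kappa^2<\beta^2$, with $D=t$, and with $\nu=\delta<\rho/t$.

The contribution of the stage is
$$\Phi_t(x)=\Psi(x)+\chi_2(x_m)\bigl[L_\nu\bar U(x-\bar x)-x-\Psi(x)\bigr]-\lambda\chi_1(x_m)e_m .$$
The bracket has components only in $R$, so the Jacobian of $\Phi_t$ lies in $Z$. The bracket and $\Psi$ are $O(\delta)$ in $C^t(\Omega)$. We may therefore take $\delta$ so small that (4.1) holds and $\Phi_t$ has $C^t(\Omega)$ norm at most $2^{1-t}$. Finally choose $\rho_{t+1}<\min(\delta',\lambda^3)/4$. Then $F(x)=x+\sum_t\Phi_t(x)$ has the stated smoothness, and only stage $t$ contributes at the points considered below.

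Let $\|x_0\|<\rho$, with $|x_{0,r}|>\rho/t$ for $r\in R\cup\{m\}$. These points fill a fraction $1-O(1/t)$ of the ball. Near any of them,
$$F(x)=L_\nu\bar U(x-\bar x-\lambda e_m).$$
Hence $L_0=L_\nu$, $U_0=\bar U$, and $x_1=\bar x+\lambda e_m$. Also
$$F(\bar x+\xi e_m)=\xi e_m\qquad\text{for }\lambda^3\le|\xi|\le\lambda. \tag{4.4}$$
So $g_1=\lambda e_m$, and the first update can change only row $m$.

If that row is skipped, then $x_2=\bar x$. Otherwise its pivot becomes
$$\pi=1+\lambda s_{0,m}/\|S_ms_0\|^2 .$$
Since $|s_{0,m}|\ge\rho/(2t)$ and $\|s_0\|\le2\rho$, we have $\lambda/8\le|\pi-1|\le1/2$. Thus $x_2=\bar x+\xi e_m$, where $\xi=\lambda(\pi-1)/\pi$ satisfies $\lambda^3\le|\xi|\le\lambda$. By (4.4), the second update changes only this pivot and restores it to $1$. Hence $x_3=\bar x$.

In both cases the step that arrives at $\bar x$ is parallel to $e_m$. Its update changes only column $m$, and it leaves the $m$th pivot alone because $F_m(\bar x)=0$. The resulting matrix is nonsingular. Since $m>l$, it has the same columns $j,i,l$ as $\bar U$. All later steps therefore lie in $V$ and coincide with those of Lemma 4.2. ∎

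Combining Theorem 3.2, Proposition 4.1 and Theorem 4.3(a) settles the conjecture.

**Corollary 4.5.** *Let $P$ be a pattern.*

(a) *For $1<\beta<\infty$, the method without restarts is locally convergent for every $F$ satisfying (H) if and only if $P$ has no two-sided row.*

(b) *For $\beta=\infty$, without restarts or with any period $m\ge2$, the method is locally convergent for every such $F$ if and only if $P$ is upper triangular.*

For the positive part of (b) with restarts, apply the proof of Theorem 3.2 between successive restarts.

## 5. Conclusion.

Both safeguards of Dennis and Marwil are necessary, apart from the patterns identified in Corollary 4.5. Restarts are needed because errors can accumulate in $U$. Theorem 3.3 shows that the outdated factor $L_0$ does not in itself prevent superlinear convergence.

These results are in exact arithmetic. The counterexamples for restarts depend on $\beta$, are not analytic, and use scales far below floating-point range. They are consistent with the successful experiments in [6], since Theorem 3.1 rules out early failure near the root when the row test is used. We have not decided whether analytic systems also require restarts, or whether keeping the pivots away from zero could replace them. Theorem 3.3 does not assert one-step $q$-superlinear convergence.

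## Appendix 1.

**Proof of Theorem 3.3.** Constants $C_1,C_2,\dots$ depend only on $F$, $n$ and $\theta$. Write $\varepsilon^{(k)}=\|x_k-x_*\|$ and $D_k=\|U_k-U_*\|_F$.

*Part 1: Linear convergence.* Suppose that the error has been at least halved in steps $0,\dots,k$. The averaged Jacobian
$$\bar J_k=\int_0^1J(x_k+ts_k)\,dt$$
lies in $Z$ and is within $\gamma\varepsilon^{(k)}$ of $J(x_*)$. Triangular factors are smooth functions of a matrix near $J(x_*)$. Hence, for small $\varepsilon$, we have $\bar J_k=\bar L_k\bar U_k$ with $\bar U_k\in Z$ and
$$\|\bar U_k-U_*\|_F\le C_1\varepsilon^{(k)},\qquad \bar L_k^{-1}L_0=I+N_k,\qquad\|N_k\|\le C_1\varepsilon,$$
where $N_k$ is strictly lower triangular. We may also assume $D_0\le C_1\varepsilon$.

From $L_0v_k=\bar J_ks_k$ we obtain
$$f:=v_k-\bar U_ks_k=-N_kv_k .$$
Therefore $|f_r|\le C_1\varepsilon\|(v_{k,1},\dots,v_{k,r-1})\|$. Let $C_1\varepsilon\le\theta/4$. For $r\in X_k$ it follows that $g_{k+1,r}\neq0$ and $|f_r|\le|g_{k+1,r}|/4$.

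Apply Lemma 2.1 with $T=\bar U_k$. Its first identity gives $|d^T\sigma|\ge\frac34|g_{k+1,r}|>0$. Thus $\sigma\ne0$, and the update is defined. By (2.2) and $\|\sigma\|\le\|s_k\|$,
$$\|U_{k+1}-\bar U_k\|_F^2\le\|U_k-\bar U_k\|_F^2-\tfrac12\eta_k^2,\qquad
\eta_k^2:=\sum_{r\in X_k}\frac{g_{k+1,r}^2}{\|s_k\|^2}. \tag{A.1}$$
In particular $D_{k+1}\le D_k+2C_1\varepsilon^{(k)}$, and so $D_{k+1}\le5C_1\varepsilon$. For small $\varepsilon$, Lemma 2.2 shows that the next step also halves the error. It applies to step $0$ as well, so the induction is complete.

Using these bounds in (A.1) gives
$$\tfrac12\eta_k^2\le D_k^2-D_{k+1}^2+C_2\varepsilon\,\varepsilon^{(k)}.$$
Summation yields
$$\sum_k\eta_k^2\le C_3\varepsilon^2. \tag{A.2}$$

*Part 2: Superlinear convergence.* Whether or not $r\in X_k$,
$$|g_{k+1,r}|\le\theta\|(v_{k,1},\dots,v_{k,r-1})\|+\eta_k\|s_k\|.$$
Put $a_{k,r}=\|(g_{k,1},\dots,g_{k,r})\|$ and $a_{k,0}=0$. Since $v_k=g_{k+1}-g_k$,
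$$a_{k+1,r}\le(1+\theta)a_{k+1,r-1}+\theta a_{k,r-1}+\eta_k\|s_k\|. \tag{A.3}$$

Fix $k$ and let $A=2\varepsilon^{(k)}\max_{k\le t<k+n}\eta_t$. Then $\eta_t\|s_t\|\le A$ for $k\le t<k+n$. Define $c_0=0$ and $c_r=(1+2\theta)c_{r-1}+1$. Induction on $r$ in (A.3) shows that
$$a_{t,r}\le c_rA\qquad\text{for }k+r\le t\le k+n.$$
Thus $\|g_{k+n}\|\le c_nA$. By (2.3) and $\|U_0^{-1}\|\le\Lambda$, we have $\varepsilon^{(k+n)}\le2\Lambda\|g_{k+n}\|$ for small $\varepsilon$. Consequently
$$\varepsilon^{(k+n)}/\varepsilon^{(k)}\le4\Lambda c_n\max_{k\le t<k+n}\eta_t,$$
and (A.2) gives (3.2). The last assertion follows by applying the arithmetic–geometric mean inequality to the terms $k=0,n,\dots,(t-1)n$, as in the analysis of Broyden's method in [10]. ∎

**Proof of Lemma 4.2.** We prescribe the iterates, compute the required matrices and function values backward from the last step, and then interpolate. Choose $\eta>0$ with
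$$2\eta\max_{0\le d\le D}\sup|\chi^{(d)}|\le\delta.$$
In particular $2\eta\le\delta<1$.

*Part 1: The iterates.* Let $K=3N+1$, so that $K\le85/a^2$. Positive scales $h_0,\dots,h_{3N}$ will be chosen successively. Every condition imposed on a scale will be an upper bound depending only on earlier choices, so all the conditions can be met.

For $0\le c<N$, let $z_0,z_1,z_2$ be the points (4.2) with $b=b^{(c)}$ and $h=h_{3c}$. Set
$$x_{3c}=z_0,\qquad x_{3c+1}=z_1+h_{3c+1}(1,0,1),\qquad x_{3c+2}=z_2+h_{3c+2}(1,0,1).$$
Let $x_{3N}$ and $x_K$ be the two points of (4.3), with $h=h_{3N}<1/15$ and with $t$ giving the chosen outcome. Write $x_k=(p_k,y_k,q_k)$ and $s_k=x_{k+1}-x_k$.

We require $\|x_k\|<\delta/2$ for all $k$, and $|y_{3c+3}|\le|y_{3c+2}|/2$ for all $c<N$. Together with (4.2) and (4.3), this gives
$$\|s_k\|\le1,\qquad 0<|y_{k+1}|\le\tfrac34|y_k|\qquad(0\le k<K). \tag{A.4}$$

*Part 2: The backward recursion.* Let $U_K$ be the matrix produced by the model step (4.3), and let $g_K=x_K$. For $k=K-1,\dots,0$ define
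$$U_k=U_{k+1}-\Delta(s_k,g_{k+1}),\qquad g_k=-U_ks_k. \tag{A.5}$$
All the $U_k$ are local and upper triangular, and all the $g_k$ lie in $V$. Once the points are fixed, (A.5) acts on each row separately. Define the defects
$$\varphi_k=L_\nu g_k-x_k .$$
The first backward step reverses (4.3) exactly. Hence $\varphi_K=\varphi_{3N}=0$, and $U_{3N}$ agrees with $I$ except for the entry $b^{(N)}$ in position $(i,l)$.

We shall arrange that
$$|\varphi_{k,r}|\le2\eta\,|x_{k,r}|^D\qquad(r\in R,\ 0\le k\le K). \tag{A.6}$$

*Part 3: Rows $j$ and $l$.* Let $r\in\{j,l\}$. Put $\xi_k=x_{k,r}$, and let $d_k^T$ be row $r$ of $U_k-I$. For $k<3N$, the number $\xi_k$ is a fixed positive multiple of $h_k$. Put $\omega_k=\xi_{k+1}/\xi_k$. For both values of $r$ and all $k<3N$, require
$$9\omega_k\le\eta\min(\xi_k,|y_k|)^D,\qquad\text{and}\qquad \omega_k\le\omega_{k-1}/2\ \text{ if }k\ge1. \tag{A.7}$$
These are upper bounds on $h_{k+1}$. We claim that
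$$\|d_k\|\le8\omega_k,\qquad|\varphi_{k,r}|\le9\omega_k\qquad(k<3N). \tag{A.8}$$

Argue backward from $d_{3N}=0$ and $\varphi_{3N}=0$. The induction hypothesis and (A.7) give
$$|g_{k+1,r}|=|\xi_{k+1}+\varphi_{k+1,r}|\le2\xi_{k+1},\qquad \|d_{k+1}\|\le4\omega_k.$$
Also $\|S_rs_k\|\ge\xi_k-\xi_{k+1}\ge\xi_k/2$. Whether or not row $r$ passes the row test, (A.5) therefore gives
$$\|d_k\|\le\|d_{k+1}\|+4\omega_k\le8\omega_k .$$
Finally, $\varphi_{k,r}=-\xi_{k+1}-d_k^Ts_k$, whose modulus is at most $9\omega_k$. This proves (A.8), and with it (A.6) for these two rows. Their pivots are within $8\omega_k<1$ of $1$.

*Part 4: Row $i$.* Let $(u_k,b_k)$ be the entries of $U_k$ in positions $(i,i)$ and $(i,l)$. Fix $c<N$ and $h_{3c}$. The three backward steps of cycle $c$ determine $(u_k,b_k,g_{k,i})$, for $k=3c,\,3c+1,\,3c+2$, from the data
$$(u_{3c+3},b_{3c+3}),\quad g_{3c+3,i},\quad x_{3c+1},\quad x_{3c+2},\quad x_{3c+3}.$$
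In the model cycle these data have the values
$$(1,b^{(c+1)}),\quad0,\quad z_1,\quad z_2,\quad0 .$$
At those values row $i$ passes its three tests strictly, and the denominators in (2.1) are nonzero. The outputs are therefore continuous there. Their model values satisfy $u_k\ge1$, $g_{k,i}=y_k+\nu p_k$, and $(u_{3c},b_{3c})=(1,b^{(c)})$.

Set $\theta_0=\delta/9$. Given $\theta_c$ and $h_{3c}$, continuity provides $\theta_{c+1}>0$ with the following property. If each datum is within $\theta_{c+1}$ of its model value, then for $k=3c,\,3c+1,\,3c+2$,
$$\|(u_{3c},b_{3c})-(1,b^{(c)})\|\le\theta_c,\qquad u_k\ge\tfrac12,\qquad|g_{k,i}-y_k-\nu p_k|\le\eta|y_k|^D. \tag{A.9}$$
Having fixed $\theta_{c+1}$, require $h_{3c+1},h_{3c+2},h_{3c+3}$ to be so small that
$$\|x_{3c+1}-z_1\|\le\theta_{c+1},\qquad\|x_{3c+2}-z_2\|\le\theta_{c+1},\qquad\|x_{3c+3}\|\le\theta_{c+1}/3 .$$
This completes the choice of scales.

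We now obtain (A.9) for all $c<N$ by backward induction. At index $3N$ its first and last inequalities hold with zero on the left. Suppose they hold at index $3c+3$. Then $(u_{3c+3},b_{3c+3})$ is within $\theta_{c+1}$ of its model value, and
$$|g_{3c+3,i}|\le3\|x_{3c+3}\|\le\theta_{c+1}.$$
So all the data for cycle $c$ are within tolerance, and (A.9) follows for that cycle.

Since
$$\varphi_{k,i}=(g_{k,i}-y_k-\nu p_k)-\nu\varphi_{k,j},$$
the bounds (A.7)–(A.9) prove (A.6) for $r=i$. They also show that $U_0,\dots,U_{K-1}$ are nonsingular and that
$$\|U_0-I\|_F\le\theta_0+16\eta/9\le\delta .$$

*Part 5: Interpolation.* For $r\in R$ put
$$\psi_r(t)=\sum_{k:\ x_{k,r}\ne0}\varphi_{k,r}\,\chi\!\left(\frac t{x_{k,r}}-1\right).$$
By (A.4) and (A.7), the moduli of successive nonzero nodes decrease by a factor of at most $3/4$. The terms therefore have disjoint supports. By (A.6), the derivatives of $\psi_r$ through order $D$ are bounded by $\delta$. There are finitely many nodes, so the supports and the nonzero nodes lie in a set $E$ of the required form.

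We have $\psi_r(x_{k,r})=\varphi_{k,r}$ for all $k$; at a zero node both sides vanish. Thus $F(x)=x+\Psi(x)$ satisfies
$$L_\nu^{-1}F(x_k)=g_k\qquad(0\le k\le K).$$
Read forward, (A.5) is exactly steps (3) and (4) of the algorithm, and $g_k\ne0$ for all $k\le K$. The run from $(\bar x,L_\nu,\bar U)=(x_0,L_\nu,U_0)$ therefore reaches $x_K$ with the matrix $U_K$, and it has the chosen outcome. ∎
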